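# The optimal translation bias of strongly convergent methods for variational inequalities and fixed-point problems in separable Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

The usual strongly convergent methods for monotone variational inequalities and fixed-point problems contain a reference point, so their limit need not follow a translation of the problem. We determine how far this bias can be reduced. Consider problems in a separable real Hilbert space whose solution sets have diameter at most a known number $d$, and a set $\Gamma$ of translations of length at most $d$. Over all deterministic or randomized black-box methods that converge strongly on these problems, the infimum of the worst-case bias equals the Hausdorff measure of noncompactness of $\Gamma$. In infinite dimension, the limit therefore cannot be independent of both the starting point and the origin, even for smooth convex minimization with exact proximal steps. A weakly convergent method can have both properties, but in infinite dimension it needs the bound $d$, and its limit cannot commute with all isometries. In finite dimension, none of these obstructions occurs for bounded solution sets.

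**MSC:** 47H05; 47H08; 47J25; 65K15; 90C60

**Keywords:** Variational inequalities; Fixed-point problem; Strong convergence; Lower bounds; Measure of noncompactness; Steiner point

## 1 Introduction

When a model has many solutions, a convergent algorithm selects one of them. One would like this choice to be governed by the model, and not by the starting point or the coordinates in which the model is written. We study whether this is possible for the following two problems. Let $\mathcal D$ be a nonempty closed convex subset of a real Hilbert space $\mathcal E$, and let $\mathcal N,\mathcal M:\mathcal E\to\mathcal E$. The variational inequality asks for

$$\varpi^*\in\mathcal D\quad\text{with}\quad\langle\mathcal N(\varpi^*),r-\varpi^*\rangle\ge0\quad\text{for all }r\in\mathcal D,\tag{VIP}$$

and the fixed-point problem asks for

$$\varpi^*=\mathcal M(\varpi^*).\tag{FP}$$

We write $\Omega$ for the set of common solutions.

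The extragradient method [13] and its variants [7, 21] come with weak convergence theorems. A standard way to obtain convergence in norm is Halpern's iteration [11],

$$s_{k+1}=\varsigma_k a+(1-\varsigma_k)\mathcal M(s_k),\tag{1.1}$$

whose limit is the solution nearest to the *anchor* $a$. See [14] for an extragradient version. Hybrid projection methods [1] use the starting point as the anchor, and viscosity methods [16] replace it by a contraction.

Kumam, ur Rehman and Kumam [15] asked for strongly convergent inertial methods without Mann-type or viscosity steps. For monotone $\mathcal N$ and demicontractive $\mathcal M$, their algorithms begin each iteration at

$$q_k=(1-\varsigma_k)\big[s_k+\ell_k(s_k-s_{k-1})\big],\tag{1.2}$$

and their Theorems 3.7 and 3.8 identify the limit as $P_\Omega(0)$. This limit does not depend on the starting points, and no anchor is supplied. However, (1.2) is a Halpern step anchored at the origin. Moving the origin changes the selected solution. This suggests the following question.

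> *Can a strongly convergent method forget its starting point without depending on the origin? If not, how small can that dependence be?*

We answer it for all black-box methods in separable spaces. Let $S(\Pi)$ be the limit of a method on the problem $\Pi$, or the mean limit if the method is randomized. Define its *bias* as the supremum of $\|S(\Pi+v)-S(\Pi)-v\|$ over problems with $\operatorname{diam}\Omega\le d$ and over $v$ in a given set $\Gamma$ of vectors of length at most $d$. The limit $P_\Omega(0)$ has bias $\sup_{v\in\Gamma}\|v\|$. Theorem 3.6 shows that the infimum of the bias over all strongly convergent methods is the Hausdorff measure of noncompactness $\chi(\Gamma)$.

If $\dim\mathcal E=\infty$ and $\Gamma$ is a ball centered at the origin, these two numbers coincide, so no method improves on the limit obtained in [15]. Theorems 3.4 and 3.8 describe what changes when weak convergence is accepted.

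The known counterexamples to norm convergence [3, 8, 9, 12] concern particular iterations. Oracle lower bounds such as [10, 18] cover general methods, but measure accuracy after finitely many steps. Two other lines of work are closer to ours:

- Neumann [17] proved that finding a fixed point of a nonexpansive self-map of the infinite-dimensional Hilbert ball is computationally equivalent to taking a limit. Our question is which solutions such a limit can select.
- Vitale [22] and Przesławski and Yost [19] found obstructions to Steiner points and to uniformly continuous selections in infinite dimension. They work with the Hausdorff metric, in which the Chebyshev center is a continuous selection that commutes with all isometries. Our obstruction excludes that selection too. It assumes no continuity of the method, and it allows the limit to depend on the operators as well as on $\Omega$.

The lower bounds adapt the locking-sequence argument of Blum and Blum [5] from inductive inference, and use local smoothing of maxima of affine functions as in [10]. The upper bounds follow Steiner points of nested convex sets, an idea used for convex body chasing in [6].

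Section 2 describes the model and the tools. Section 3 contains the algorithms and the lower bounds, and Section 4 gives examples.

## 2 Preliminaries

Throughout, $\mathcal E\ne\{0\}$ is a separable real Hilbert space, $P_K$ is the projection onto a closed convex set $K$, and $(e_j)$ is the standard basis of $\ell_2$. For a nonempty bounded set $\Gamma\subset\mathcal E$, the Hausdorff measure of noncompactness is

$$\chi(\Gamma)=\inf_V\ \sup_{v\in\Gamma}\operatorname{dist}(v,V),$$

where $V$ runs over the finite-dimensional subspaces. It is also the infimum of the radii $r$ such that finitely many balls of radius $r$ cover $\Gamma$.

**Definition 2.1** Let $0\le\rho<1$. A mapping $\mathcal M$ is *$\rho$-demicontractive* if

$$\langle z-\mathcal Mz,z-x\rangle\ge\tfrac{1-\rho}2\|z-\mathcal Mz\|^2\qquad(z\in\mathcal E,\ x\in\operatorname{Fix}\mathcal M).$$

The mapping $I-\mathcal M$ is *demiclosed at zero* if $z_k\rightharpoonup x$ and $z_k-\mathcal Mz_k\to0$ imply $\mathcal Mx=x$.

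A *problem* is a triple $\Pi=(\mathcal D,\mathcal N,\mathcal M)$. An isometry $Tx=Ux+v$, with $U$ orthogonal, carries it to $T\Pi=(T\mathcal D,U\mathcal NT^{-1},T\mathcal MT^{-1})$, whose solution set is $T\Omega$. If $U=I$, we write $\Pi+v$.

A *smooth problem* is a triple $\Pi_f=(\mathcal E,0,I-\nabla f)$, where $f$ is convex, has a $1$-Lipschitz gradient and attains its minimum. Its solution set is $\arg\min f$, and $T\Pi_f=\Pi_{f\circ T^{-1}}$. It carries the same information as the variational inequality $(\mathcal E,\nabla f,I)$.

**Definition 2.2** A *method* first draws a random seed. At step $k$ it chooses a query, receives the answer, and outputs a point $s_k\in\mathcal E$. Queries and outputs are functions of the seed and of the answers received so far. These functions must be jointly measurable, unless the seed takes finitely many values, in which case they are arbitrary.

A query is a point $x$, and its answer is $(P_{\mathcal D}x,\mathcal Nx,\mathcal Mx)$. In the lower bounds, which use only smooth problems, we allow more: a query is a pair $(x,\lambda)$ with $\lambda\ge0$, and its answer is $(y,f(y),\nabla f(y))$ for $y=(I+\lambda\nabla f)^{-1}x$.

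Starting points and parameters are part of the method. An iteration with several evaluations counts as several steps, with the output repeated.

**Definition 2.3** A method *converges strongly* on $\Pi$ if $\|s_k-\varpi\|\to0$ in probability for some $\Omega$-valued random variable $\varpi$. It *converges weakly* if $\langle s_k-\varpi,y\rangle\to0$ in probability for every $y\in\mathcal E$. When $\Omega$ is bounded, closed and convex, we call $S(\Pi)=\mathbb E\varpi\in\Omega$ its *limit*. The limit *commutes with* $T$ on a class of problems if $S(T\Pi)=TS(\Pi)$ throughout that class.

For deterministic methods these are the usual notions.

**Lemma 2.4** *If closed convex sets $C_k$ decrease to $C\neq\emptyset$, then $P_{C_k}y\to P_Cy$ for every $y$.*

*Proof* For $l\ge k$, the projection inequality gives

$$\|P_{C_l}y-P_{C_k}y\|^2\le\operatorname{dist}(y,C_l)^2-\operatorname{dist}(y,C_k)^2.$$

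The distances increase and are at most $\operatorname{dist}(y,C)$. Hence the projections converge to a point of $C$ at distance at most $\operatorname{dist}(y,C)$ from $y$. □

Fix an orthonormal basis $(b_j)$ of $\mathcal E$ and independent standard Gaussian variables $\zeta_j$. Put $\gamma=\sum_j\kappa_j\zeta_jb_j$, where $\kappa_j=1$ if $\dim\mathcal E<\infty$ and $\kappa_j=2^{-j}$ otherwise. Write $h_K(y)=\sup_{x\in K}\langle x,y\rangle$. The next lemma is a Gaussian form of the classical construction of the Steiner point [20].

**Lemma 2.5** *For every nonempty bounded closed convex set $K$, the equations*

$$\langle\operatorname{St}(K),b_j\rangle=\kappa_j^{-1}\,\mathbb E[\zeta_jh_K(\gamma)]\tag{2.1}$$

*define a point of $K$. The map $\operatorname{St}$ commutes with translations, and with all isometries if $\dim\mathcal E<\infty$. If the sets $K_k$ are uniformly bounded and $h_{K_k}\to h_K$ pointwise, then $\operatorname{St}(K_k)\rightharpoonup\operatorname{St}(K)$.*

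*Proof* The function $\psi(y)=\mathbb Eh_K(\gamma+y)$ is convex and Lipschitz, so it has a subgradient $z$ at $0$. Since $\langle z,y\rangle\le\psi(y)-\psi(0)\le h_K(y)$ for all $y$, we have $z\in K$. Differentiating

$$\psi(tb_j)=\mathbb E\Big[h_K(\gamma)\exp\Big(\frac{t\zeta_j}{\kappa_j}-\frac{t^2}{2\kappa_j^2}\Big)\Big]$$

at $t=0$ shows that $z$ has the coordinates (2.1).

Translations are handled by $h_{K+v}=h_K+\langle v,\cdot\rangle$. In finite dimension, $\operatorname{St}(K)=\mathbb E[h_K(\gamma)\gamma]$ and the law of $\gamma$ is orthogonally invariant. The last assertion follows from dominated convergence in (2.1) and the boundedness of $\operatorname{St}(K_k)$. □

We also use a case of the Bessaga–Pełczyński selection principle [4].

**Lemma 2.6** *Let $u_n\rightharpoonup0$ and $\inf_n\|u_n\|>0$. There is a linear homeomorphism $B:\mathcal E\to\ell_2$ such that $B^{-1}e_j\in\{u_n:n\ge1\}$ for infinitely many $j$.*

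*Proof* Put $\hat u_n=u_n/\|u_n\|$. Since $\hat u_n\rightharpoonup0$, Gram–Schmidt along a sufficiently sparse subsequence gives orthonormal vectors $g_i$ with $\|\hat u_{n_i}-g_i\|\le2^{-i-1}$. The operator $A=I+\sum_i\langle\cdot,g_i\rangle(\hat u_{n_i}-g_i)$ satisfies $\|A-I\|\le1/2$ and $Ag_i=\hat u_{n_i}$. Extend $(g_i)$ to an orthonormal basis. Let $Bx$ be the coordinate sequence of $A^{-1}x$, with the coordinate along $g_i$ divided by $\|u_{n_i}\|$. These divisors are bounded and bounded away from zero. □

Finally, let $\pi:\mathcal E\to[0,\infty)$ be convex and Lipschitz, with at least one zero. The Moreau envelope

$$f_\pi(x)=\min_z\big\{\tfrac12\pi(z)^2+\tfrac12\|x-z\|^2\big\}\tag{2.2}$$

is convex, has a $1$-Lipschitz gradient, and has the set of minimizers $\pi^{-1}(0)$ [2, Chap. 12]. The *foot* of a query $(x,\lambda)$ is the unique minimizer of $z\mapsto(1+\lambda)\pi(z)^2+\|x-z\|^2$.

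**Lemma 2.7** *Let $z$ be the foot of $(x,\lambda)$.*

(i) *If $\pi(x)>0$, then $\pi(z)>0$.*

(ii) *If another such function $\tilde\pi$ agrees with $\pi$ near $z$, then the query has the same answer for $f_{\tilde\pi}$ and $f_\pi$.*

*Proof* The vector $\nu=(x-z)/(1+\lambda)$ is a subgradient of $\pi^2/2$ at $z$. If $\pi(z)=0$, this function has derivative zero at $z$, so $x=z$. This proves (i).

For $y=z+\nu$, the minimum defining $f_\pi(y)$ is attained at $z$. Thus $\nabla f_\pi(y)=\nu$ and $y+\lambda\nabla f_\pi(y)=x$, and the answer is

$$\big(z+\nu,\ \tfrac12\pi(z)^2+\tfrac12\|\nu\|^2,\ \nu\big).$$

A local minimizer of a convex function is global, so $z$ is also the foot for $\tilde\pi$. This proves (ii). □

## 3 Main results

Fix $\rho\in[0,1)$. We consider problems that satisfy the following conditions:

(C1) $\mathcal D$ is nonempty, closed and convex, and $\mathcal N$ is monotone and Lipschitz continuous;

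(C2) $\mathcal M$ is $\rho$-demicontractive, and $I-\mathcal M$ is demiclosed at zero;

(C3) $\Omega\ne\emptyset$.

For $d>0$, let $\mathcal P_d$ be the class of these problems with $\operatorname{diam}\Omega\le d$. Smooth problems satisfy (C1)–(C3), because $I-\nabla f$ is nonexpansive. In [15], $\mathcal N$ is also sequentially weakly continuous. Our algorithms do not need this condition, and our hard problems satisfy it because $\mathcal N=0$.

The *bias* of a method that converges on $\mathcal P_d$ is

$$\beta(\Gamma)=\sup_{\Pi\in\mathcal P_d}\ \sup_{v\in\Gamma}\|S(\Pi+v)-S(\Pi)-v\|.$$

The next two algorithms establish what is attainable in the model. We make no claim about their arithmetic cost.

**Algorithm 1** (Steiner Point Method)

**STEP 0:** Fix a dense sequence $(z_i)$ in $\mathcal E$. Put $C_0=\mathcal E$ and $k=1$.

**STEP 1:** Evaluate $r_k=P_{\mathcal D}z_k$, $\mathcal Nr_k$ and $\mathcal Mz_k$. Let $C_k$ consist of the points $x\in C_{k-1}$ with

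$$\begin{gathered}\langle z_k-r_k,x-r_k\rangle\le0,\qquad\langle\mathcal Nr_k,x-r_k\rangle\le0,\\ \langle z_k-\mathcal Mz_k,z_k-x\rangle\ge\tfrac{1-\rho}2\|z_k-\mathcal Mz_k\|^2.\end{gathered}\tag{3.1}$$

**STEP 2:** Put $K_k=\{x\in C_k:\|x\|\le\operatorname{dist}(0,C_k)+d+1\}$.

**STEP 3:** Output $s_k=\operatorname{St}(K_k)$. Increase $k$ by one and return to STEP 1.

**Algorithm 2** (Method With an Anchor Moving in a Subspace)

**STEP 0:** Fix a finite-dimensional subspace $V$, and initialize as in Algorithm 1.

**STEP 1:** Form $C_k$ and $K_k$ as in Algorithm 1.

**STEP 2:** Output $s_k=P_{C_k}(P_V\operatorname{St}(K_k))$. Increase $k$ by one and return to STEP 1.

**Lemma 3.1** *Under* (C1)–(C3), *$\bigcap_kC_k=\Omega$. In particular, $\Omega$ is closed and convex. If $\Pi\in\mathcal P_d$, the sets $K_k$ are uniformly bounded and $h_{K_k}\to h_\Omega$ pointwise.*

*Proof* Points of $\Omega$ satisfy (3.1) by the projection inequality, monotonicity and demicontractivity.

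Conversely, let $x\in\bigcap_kC_k$, and take a subsequence of $(z_k)$ tending to $x$. Along it, the first inequality gives $x=P_{\mathcal D}x$. The third gives $\|z_k-\mathcal Mz_k\|\le\frac2{1-\rho}\|z_k-x\|\to0$, so $\mathcal Mx=x$. The points $r_k$ are dense in $\mathcal D$, so the second gives $\langle\mathcal Nr,r-x\rangle\ge0$ for all $r\in\mathcal D$. Replacing $r$ by $x+t(r-x)$, dividing by $t$ and letting $t\downarrow0$ shows that $x$ solves (VIP).

By Lemma 2.4, $\operatorname{dist}(0,C_k)\uparrow\operatorname{dist}(0,\Omega)$. For $\Pi\in\mathcal P_d$, the sets $K_k$ are therefore uniformly bounded and eventually contain $\Omega$. Every weak cluster point of a sequence $x_k\in K_k$ lies in $\Omega$. These facts imply $h_{K_k}\to h_\Omega$. □

We now construct the hard problems, assuming $\dim\mathcal E=\infty$. The idea is to open the solution set in a coordinate that the method has not yet seen, wait for the method to react, and then close the set again without changing the answers already given.

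Call $p:\ell_2\to[0,\infty)$ *admissible* if it is convex and $1$-Lipschitz and $p(0)=0$. Write $Z(p)$ for its zero set. Let $R_m$ be the projection onto the first $m$ coordinates, and put $\tau_m(\xi)=\sup_{j>m}|\xi_j|$. Let $\mathcal C_m$ consist of the admissible functions

$$p(\xi)=\max\{q(\xi_1,\dots,\xi_m),\ \tau_m(\xi)\},\tag{3.2}$$

where $q\ge0$ is a maximum of finitely many affine functions with rational coefficients. Then $\mathcal C_m\subset\mathcal C_{m+1}$, and $\mathcal C=\bigcup_m\mathcal C_m$ is countable.

For admissible $p$, the open sets

$$G_m(p)=\{\xi:\ \|\xi\|<m,\ \ p(\xi)>1/m,\ \ p(\xi)>\|\xi-R_m\xi\|\}$$

increase to $\{p>0\}$. If $p\in\mathcal C_m$, then $p=p\circ R_m$ on $G_m(p)$.

For admissible $p$ and $\tilde p$, write $\tilde p\succeq_mp$ if

$$\tilde p=p\ \text{ on }G_m(p)\qquad\text{and}\qquad\tilde p\ge p\circ R_m\ \text{ on }\ell_2.$$

We need two properties of this relation.

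(R1) If $\tilde p\succeq_mp$ and $\hat p\succeq_{m'}\tilde p$ with $m'\ge m$, then $\hat p\succeq_mp$. Indeed, $G_m(p)\subset G_{m'}(\tilde p)$ and $\hat p\ge\tilde p\circ R_{m'}\ge p\circ R_m$.

(R2) Let $p\in\mathcal C_m$, and let $\tilde p=\max\{p\circ R_m,r\}$ be admissible, where $r(\xi)\le\max\{\|\xi-R_m\xi\|,\|\xi\|/m^2\}$. Then $\tilde p\succeq_mp$, because $r<p=p\circ R_m$ on $G_m(p)$.

Fix a linear homeomorphism $B:\mathcal E\to\ell_2$. For $a\in\mathcal E$, let $\Pi(p,a)$ be the smooth problem given by (2.2) with $\pi(x)=p(B(x-a))$. Its solution set is $a+B^{-1}Z(p)$.

**Lemma 3.2** *For every method there is a point $a\in\mathcal E$ such that, for every $p\in\mathcal C$, the run on $\Pi(p,a)$ almost surely never queries a solution.*

*Proof* For $\sigma\in\{0,1\}^{\mathbb N}$, put $a_\sigma=B^{-1}\big((\sigma_j2^{-j})_j\big)$. Fix $p\in\mathcal C_l$ and a value of the seed.

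**Claim 1:** *A fixed query $(x,\lambda)$ has only countably many answers as $\sigma$ ranges over the sequences for which $x$ does not solve $\Pi(p,a_\sigma)$.*

For such a $\sigma$, Lemma 2.7(i) shows that the foot $z$ satisfies $B(z-a_\sigma)\in G_m(p)$ for some $m\ge l$. By Lemma 2.7(ii), the answer is the same as for $\Pi(p\circ R_m,a_\sigma)$. This problem depends only on $m$ and $\sigma_1,\dots,\sigma_m$, which proves the claim.

**Claim 2:** *The run queries a solution for only countably many $\sigma$.*

Consider all queries that are made, for some $\sigma$, with no solution queried earlier in the run. By Claim 1 and induction on the step, they form a countable set. A point $x$ solves $\Pi(p,a_\sigma)$ only if $(Bx)_j=\sigma_j2^{-j}$ for all $j>l$. Thus each query point is a solution for at most $2^l$ sequences $\sigma$, which proves the claim.

Now draw $\sigma$ by independent fair coin tosses, so that countable sets have measure zero. Then, for almost every $\sigma$, the probability of querying a solution is zero. For a finite seed space this follows at once from Claim 2. Otherwise it follows from Fubini's theorem: the answers depend continuously on $(x,\lambda,a)$, so the event is jointly measurable. Since $\mathcal C$ is countable, one $\sigma$ works for all $p$. □

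**Lemma 3.3** *Fix a method and a point $a$ as in Lemma 3.2. Let $Z=J_0e_1$, where $J_0=\{0\}$ or $J_0=[0,1]$. Let $\phi:\mathcal E\to[0,1]$ be Borel, and write $\Phi_k(p)=\mathbb E\phi(s_k)$ for the run on $\Pi(p,a)$. Suppose that $\Phi(p)=\lim_k\Phi_k(p)$ exists for every admissible $p$ with $Z(p)=Z$.*

*Then, for every $\eta>0$, there are $m$ and $p\in\mathcal C_m$ with $Z(p)=Z$ such that*

$$|\Phi_k(\tilde p)-\Phi(p)|\le\eta\tag{3.3}$$

*for all $k\ge m$ and all $\tilde p\in\mathcal C$ that vanish on $Z$ and satisfy $\tilde p\succeq_mp$.*

*Proof* **Claim 1:** *Given $p\in\mathcal C$ and $k$, every sufficiently large $m$ satisfies*

$$|\Phi_k(\tilde p)-\Phi_k(p)|\le\eta/4\quad\text{for all admissible }\tilde p\succeq_mp.\tag{3.4}$$

Let $z^1,\dots,z^k$ be the feet of the first $k$ queries on $\Pi(p,a)$. By Lemmas 3.2 and 2.7(i), almost surely $p(B(z^i-a))>0$ for all $i$. Hence the probability that all the points $B(z^i-a)$ lie in $G_m(p)$ tends to one as $m\to\infty$. On this event, Lemma 2.7(ii) and induction show that the runs for $p$ and $\tilde p$ with the same seed agree through step $k$. This proves the claim.

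**Claim 2:** *If the conclusion fails for $\eta$, there is an admissible $p_\infty$ with $Z(p_\infty)=Z$ for which $\Phi_k(p_\infty)$ diverges.*

Start with $p_1(\xi)=\max\{\operatorname{dist}(\xi_1,J_0),\tau_1(\xi)\}$ and $m_0'=0$. Given $p_n\in\mathcal C$ with $Z(p_n)=Z$, make the following choices.

1. Choose $k_n\ge n$ with $|\Phi_{k_n}(p_n)-\Phi(p_n)|\le\eta/4$. Choose $m_n>m'_{n-1}$ such that $p_n\in\mathcal C_{m_n}$ and (3.4) holds for $(p_n,k_n,m_n)$.
2. Since the conclusion fails, there are $k_n'\ge m_n$ and $\tilde p_n\in\mathcal C$, vanishing on $Z$, with $\tilde p_n\succeq_{m_n}p_n$ and $|\Phi_{k_n'}(\tilde p_n)-\Phi(p_n)|>\eta$.
3. Choose $m_n'>m_n$ such that $\tilde p_n\in\mathcal C_{m_n'}$ and (3.4) holds for $(\tilde p_n,k_n',m_n')$. Put

$$p_{n+1}(\xi)=\max\Big\{\tilde p_n(\xi),\ \frac{\max\{\operatorname{dist}(\xi_1,J_0),|\xi_2|,\dots,|\xi_{m_n'}|\}}{(m_n')^2}\Big\}.$$

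Then $p_{n+1}\in\mathcal C$ and $Z(p_{n+1})=Z$. Moreover, $p_{n+1}\succeq_{m_n'}\tilde p_n$ by (R2).

The function $p_\infty=\limsup_lp_l$ is admissible and vanishes on $Z$. By (R1), $p_l\succeq_{m_n}p_n$ and $p_l\succeq_{m_n'}\tilde p_n$ for all $l>n$. Both relations pass to $p_\infty$. If $p_\infty(\xi)=0$, the first relation gives $R_{m_n}\xi\in Z$ for every $n$, so $\xi\in Z$. Thus $Z(p_\infty)=Z$.

By (3.4),

$$|\Phi_{k_n}(p_\infty)-\Phi(p_n)|\le\eta/2,\qquad|\Phi_{k_n'}(p_\infty)-\Phi(p_n)|>3\eta/4.$$

Since $k_n,k_n'\to\infty$, the sequence $\Phi_k(p_\infty)$ is not Cauchy. This proves Claim 2, and the lemma follows. □

**Theorem 3.4** (i) *On $\mathcal P_d$, Algorithm 1 converges weakly to $\operatorname{St}(\Omega)$. Its limit commutes with all translations.*

(ii) *On $\mathcal P_d$, Algorithm 2 converges strongly to $S(\Pi)=P_\Omega(P_V\operatorname{St}(\Omega))$, and*

$$\|S(\Pi+v)-S(\Pi)-v\|\le\operatorname{dist}(v,V)\qquad(v\in\mathcal E).\tag{3.5}$$

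(iii) *If $\dim\mathcal E<\infty$, Algorithm 1 with $d$ replaced by $k$ converges strongly on every problem satisfying* (C1)–(C3) *with bounded $\Omega$. Its limit commutes with all isometries.*

*Proof* Part (i) follows from Lemmas 2.5 and 3.1.

Since $V$ is finite-dimensional, $P_V\operatorname{St}(K_k)$ converges in norm to $y=P_V\operatorname{St}(\Omega)$. Lemma 2.4 and the nonexpansiveness of $P_{C_k}$ give $s_k\to P_\Omega y$. Furthermore,

$$S(\Pi+v)-v=P_{\Omega+v}(y+P_Vv)-v=P_\Omega(y+P_Vv-v),$$

which gives (3.5).

For (iii), take a sphere that strictly encloses $\Omega$. If all the convex sets $C_k$ were unbounded, they would all meet this sphere, and by compactness so would $\Omega$. Hence $C_k$ is eventually bounded, and $K_k=C_k$ for large $k$. As in Lemma 3.1, $h_{K_k}\to h_\Omega$, so Lemma 2.5 applies. □

The next theorem shows that strong convergence on problems with a unique solution already forces a method to behave as if it had an anchor. A segment of solutions slides through a point $a$, and the iterates stay near $a$.

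**Theorem 3.5** *Suppose that a method converges strongly on every smooth problem with a unique solution. Let $u_n\rightharpoonup0$ with $\inf_n\|u_n\|>0$. Then there is $a\in\mathcal E$ with the following property.*

*For every $\varepsilon>0$, there are integers $n,m$ and a smooth problem $\Pi$ with solution set $[a,a+u_n]$ such that, for every rational $\theta\in[0,1]$, the run on $\Pi-\theta u_n$ satisfies*

$$\mathbb P(\|s_k-a\|>\varepsilon)\le\varepsilon\qquad\text{for all }k\ge m.$$

*Proof* Take $B$ from Lemma 2.6 and $a$ from Lemma 3.2. Apply Lemma 3.3 with $Z=\{0\}$, with $\eta=\varepsilon$, and with $\phi$ the indicator of $\{s:\|s-a\|>\varepsilon\}$. Its hypothesis holds with $\Phi(p)=0$. Let $m$ and $p$ be given by that lemma.

For $j>m$ and a compact interval $J\ni0$ with rational endpoints, define

$$p_{j,J}(\xi)=\max\Big\{p(R_m\xi),\ \operatorname{dist}(\xi_j,J),\ \sup_{i>m,\ i\ne j}|\xi_i|\Big\}.\tag{3.6}$$

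This function belongs to $\mathcal C$ and has zero set $Je_j$. By (R2), $p_{j,J}\succeq_mp$. Thus (3.3) gives $\Phi_k(p_{j,J})\le\varepsilon$ for all $k\ge m$.

Choose $j>m$ and $n$ with $B^{-1}e_j=u_n$, and put $\Pi=\Pi(p_{j,[0,1]},a)$. Since $p_{j,[-\theta,1-\theta]}(\xi)=p_{j,[0,1]}(\xi+\theta e_j)$, we have $\Pi(p_{j,[-\theta,1-\theta]},a)=\Pi-\theta u_n$. □

**Theorem 3.6** *Let $\Gamma$ be a nonempty subset of $\{v:\|v\|\le d\}$. Then*

$$\inf\beta(\Gamma)=\chi(\Gamma),$$

*where the infimum is over all methods that converge strongly on $\mathcal P_d$. Deterministic methods suffice for the upper bound. The lower bound remains valid if both convergence and bias are restricted to the smooth problems in $\mathcal P_d$ whose solution set is a point or a segment.*

*Proof* The upper bound follows from (3.5). For the lower bound, fix a method, suppose that $\chi=\chi(\Gamma)>0$, and let $0<\varepsilon<\chi$.

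**Claim 1:** *There are $v_n\in\Gamma$ and $w\in\mathcal E$ such that $u_n=w-v_n\rightharpoonup0$ and $\chi-\varepsilon\le\|u_n\|\le d$.*

Let $V_n=\operatorname{span}\{b_1,\dots,b_n\}$, and choose $v_n\in\Gamma$ with $\operatorname{dist}(v_n,V_n)\ge\chi-1/n$. Along a subsequence, $v_n\rightharpoonup w$. Since $\operatorname{dist}(w,V_n)\to0$, we obtain $\liminf\|u_n\|\ge\chi$.

If $w=0$, then $\|u_n\|\le d$. Otherwise $\|u_n\|^2=\|v_n\|^2-\|w\|^2+o(1)<d^2$ for large $n$. Discarding finitely many terms proves the claim.

**Claim 2:** *$\beta(\Gamma)\ge\chi-\varepsilon-2\varepsilon(1+2d)$.*

Define an auxiliary method that tosses a fair coin. On heads it runs the given method. On tails it simulates the given method on the problem translated by $w$, and subtracts $w$ from the outputs. This method satisfies the hypothesis of Theorem 3.5. Let $a$, $n$ and $\Pi$ be given by that theorem. By Claim 1, $\Pi\in\mathcal P_d$.

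Use heads with $\theta=0$ and tails with $\theta=1$, and note that $\Pi-u_n+w=\Pi+v_n$. For all large $k$, the given method satisfies

$$\begin{aligned}\mathbb P(\|s_k-a\|>\varepsilon)&\le2\varepsilon&&\text{on }\Pi,\\ \mathbb P(\|s_k-a-w\|>\varepsilon)&\le2\varepsilon&&\text{on }\Pi+v_n.\end{aligned}$$

These bounds pass to the limits in probability. The points $a$ and $a+w$ belong to the respective solution sets, which have diameter at most $d$. Hence

$$\|S(\Pi)-a\|\le\varepsilon(1+2d),\qquad\|S(\Pi+v_n)-a-w\|\le\varepsilon(1+2d).$$

It follows that

$$\|S(\Pi+v_n)-S(\Pi)-v_n\|\ge\|u_n\|-2\varepsilon(1+2d).$$

This proves Claim 2. Letting $\varepsilon\downarrow0$ completes the proof. □

For the limit $S(\Pi)=P_\Omega(0)$ of [15], we have

$$\|S(\Pi+v)-S(\Pi)-v\|=\|P_\Omega(-v)-P_\Omega(0)\|\le\|v\|,$$

with equality when $\Omega=[-v,0]$. In the setting of Theorem 3.6 its bias is therefore $\sup_{v\in\Gamma}\|v\|$, and it can be improved exactly when $\chi(\Gamma)<\sup_{v\in\Gamma}\|v\|$.

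**Corollary 3.7** (i) *Let $V$ be a subspace of $\mathcal E$. A method that converges strongly on $\mathcal P_d$, and whose limit commutes with all translations in $V$, exists if and only if $\dim V<\infty$.*

(ii) *Let $\dim\mathcal E=\infty$, and suppose that a method converges strongly on $\mathcal P_d$ from every starting point $s_0$. Its limit cannot both be independent of $s_0$ and satisfy $S(\Pi+v,s_0+v)=S(\Pi,s_0)+v$ for all $\Pi$, $s_0$ and $v$.*

*Proof* If $\dim V<\infty$, use (3.5). Otherwise $\Gamma=\{v\in V:\|v\|\le d\}$ has $\chi(\Gamma)=d$, and Theorem 3.6 applies. The two properties in (ii) would make the limit from $s_0=0$ commute with all translations, contrary to (i). □

Each requirement in (ii) is needed. The sequence $P_{C_k}(0)$ converges strongly and uses no starting point. The sequence $P_{C_k}(s_0)$ converges strongly to a limit that does not depend on the origin. Algorithm 1 has both independence properties and converges weakly. We finally show that the two other restrictions in Theorem 3.4(i) are also necessary.

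**Theorem 3.8** *Let $\dim\mathcal E=\infty$.*

(i) *If a method converges weakly on all smooth problems whose solution set is a point or a segment of any length, then its limit on this class does not commute with all translations.*

(ii) *If a method converges weakly on all smooth problems in $\mathcal P_d$, then its limit on this class does not commute with all isometries.*

*Proof* (i) Take $B$ isometric and $a$ from Lemma 3.2. Put

$$L(s)=\sum_j2^{-j}(B(s-a))_j,\qquad\phi=\min\{1,|L|\}.$$

Lemma 3.3 applies with $Z=\{0\}$, $\Phi(p)=0$ and $\eta=1/3$. Take $j=m+1$, and use (3.6) with $J=[0,2^j]$ and with $J=[-2^j,0]$.

On both solution sets $|L|\le1$. Letting $k\to\infty$ in (3.3) therefore gives $|L(S)|\le\mathbb E|L(\varpi)|\le1/3$ for both problems. They differ by the translation $2^jB^{-1}e_j$, which changes $L$ by $1$. The limit does not commute with this translation.

(ii) Let $B$ be $\sqrt2/d$ times a linear isometry onto $\ell_2$, and take $a$ from Lemma 3.2. Let $\phi(s)$ be the projection onto $[0,1]$ of the first coordinate of $B(s-a)$. Apply Lemma 3.3 with $Z=[0,1]e_1$ and $\eta=1/7$. It gives $m$ and $p$ of the form (3.2), where $q$ is $1$-Lipschitz on $\mathbb R^m$ with zero set $[0,1]e_1$.

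For $c\in\{0,1\}$, form the three vectors

$$y^1=(\xi_1-c,\xi_2,\dots,\xi_m),\quad y^2=(\xi_{m+1},\dots,\xi_{2m}),\quad y^3=(\xi_{2m+1},\dots,\xi_{3m}),$$

and define

$$p^c(\xi)=\max\Big\{\max_{i=1,2,3}q(ce_1+y^i),\ \ \frac{|y^1_1|+|y^2_1|+|y^3_1|-1}{2m^2},\ \ \tau_{3m}(\xi)\Big\}.$$

This function belongs to $\mathcal C_{3m}$ and vanishes on $Z$. The term with $i=1$ equals $p(R_m\xi)$. The terms with $i=2,3$ are at most $\|\xi-R_m\xi\|$, since $q(ce_1)=0$. The fraction is at most $\sqrt3\|\xi\|/(2m^2)$. Thus $p^c\succeq_mp$ by (R2).

The zero set of $p^c$ is the simplex given by $\tau_{3m}(\xi)=0$ and

$$y^i=(1-2c)t_ie_1,\qquad t_i\ge0,\qquad t_1+t_2+t_3\le1.$$

It has diameter $\sqrt2$, so $\Pi(p^c,a)\in\mathcal P_d$. The permutations of $y^1,y^2,y^3$ induce isometries of $\mathcal E$ that leave this problem unchanged.

If the limit commutes with them, it has $t_1=t_2=t_3\le1/3$. Since $\phi$ is affine on the solution set, this gives

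$$\lim_k\Phi_k(p^0)\le1/3,\qquad\lim_k\Phi_k(p^1)\ge2/3.$$

By (3.3), both numbers are within $1/7$ of $\Phi(p)$, which is impossible. □

## 4 Illustrations

The values in this section are obtained analytically.

*Example 4.1* Let $\mathcal E=L^2([0,1])$, $d=1$ and $b_j(t)=\sqrt2\sin(j\pi t)$. Consider three sets of translations:

$$\Gamma_1=\{b_j:j\ge1\},\qquad\Gamma_2=\{\mathbf 1_A:A\text{ measurable}\},\qquad\Gamma_3=\{v\in H_0^1:\|v'\|\le\pi\}.$$

Since $b_j\rightharpoonup0$, we have $\chi(\Gamma_1)=1$.

The distance from $\mathbf 1_A$ to the constants is $\sqrt{|A|(1-|A|)}\le1/2$. The indicators $(1+\operatorname{sign}\sin(2^j\pi t))/2$ converge weakly to $1/2$ and stay at distance $1/2$ from it. Hence $\chi(\Gamma_2)=1/2$.

Finally, $\Gamma_3=\{\sum_jc_jb_j:\sum_jj^2c_j^2\le1\}$ lies within $1/(n+1)$ of $V_n=\operatorname{span}\{b_1,\dots,b_n\}$. Theorem 3.6 and (3.5) give Table 1.

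**Table 1** Translation bias in Example 4.1

| Translations | Bias of $P_\Omega(0)$ | Infimum over strongly convergent methods | Subspace for Algorithm 2 |
|---|---|---|---|
| $\Gamma_1$ | $1$ | $1$ | $V=\{0\}$ is optimal |
| $\Gamma_2$ | $1$ | $1/2$ | the constants are optimal |
| $\Gamma_3$ | $1$ | $0$ | $V_n$ gives bias at most $1/(n+1)$ |

*Example 4.2* The lower bounds require problems with thin solution sets. Suppose that $\Omega$ is known to be bounded with nonempty interior. Test the points $z_i$ of a dense sequence for $z_i=\mathcal Mz_i=P_{\mathcal D}(z_i-\mathcal Nz_i)$. The points that pass are dense in $\Omega$.

Let $c_k$ and $\varrho_k$ be the center and radius of the smallest ball containing the first $k$ of them. Strong convexity of the largest squared distance to these points gives $\|c_l-c_k\|^2\le\varrho_l^2-\varrho_k^2$ for $l\ge k$. Thus $c_k$ converges in norm. The ball of radius $\lim\varrho_k$ about its limit contains $\Omega$, and no smaller ball does. The limit is therefore the Chebyshev center of $\Omega$, which commutes with all isometries. Lemma 3.2 is the step that rules out this strategy on our hard problems.

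## 5 Conclusion

In an infinite-dimensional separable Hilbert space, the dependence on the origin introduced by (1.2) cannot be removed by any strongly convergent black-box method that forgets its starting point. For solution sets of diameter at most $d$ and translations of length at most $d$, the bias can be lowered from $\sup_{v\in\Gamma}\|v\|$ to within any positive amount of $\chi(\Gamma)$, and never below $\chi(\Gamma)$. Randomization and exact proximal steps do not change the lower bound. Weak convergence permits zero bias when a diameter bound is known, but the limit still cannot commute with all isometries.
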